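# Edge Decoding: Evaluating Formulas in Uniform Diffusion Language Models by Argmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform diffusion models (UDMs) may overwrite tokens they have already generated. Zhou et al. (2026) proved that this lets them compute all of $\mathsf{NC}^1$ in a workspace of constant size. Their proof imports Barrington's theorem and an addressing lemma, and builds a feed-forward network that multiplies permutations. We give a shorter proof that imports no theorem and uses no feed-forward network. The workspace stores the last *transition* of a small machine in place of its state. Each logit is then a weighted sum of three indicators, and greedy decoding performs the transition. The same rule initializes the workspace and writes the answer. The resulting model has one attention head, one workspace token and constant hidden dimension.

## 1 Introduction

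Autoregressive models and masked diffusion models (MDMs) write each position once. UDMs can rewrite a position, so they can reuse it as memory. Jiang et al. [5] showed that revision lets diffusion models simulate a circuit in space close to its width. Zhang et al. [12] showed that it saves decoding rounds in sampling problems defined by regular languages.

Zhou et al. [13] motivate their Lookahead Editing method by a trade-off: MDMs are easier to optimize, while UDMs are more expressive. Their analysis culminates in Theorem 3.6,
$$\mathsf{NC}^1\subseteq \mathsf T_{\mathrm{UDM}}[\operatorname{poly}(n),\operatorname{poly}(n),\log n,0,O(1)]. \tag{1}$$
We take (1) as the main theorem of that paper, since it is the reason for adding a rewritable state. Their optimization results and their $\mathsf{TC}^0$ bound for MDMs are independent of (1) and are not treated here.

We prove (1) from the definitions, in a stronger form. All weight matrices in the construction merely copy coordinates.

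## 2 Preliminary

### 2.1 Diffusion Language Models

We use the transformer of Li et al. [6], with the timestep embedding and greedy decoding used in the proof of (1) in [13].

The vocabulary $\mathcal V\supseteq\{0,1\}$ is a fixed finite set. The sequence $u_1,u_2,\dots$ consists of a read-only input $x\in\{0,1\}^n$ followed by a workspace. At decoding step $t$, position $j$ receives the sum of a token, a position and a timestep embedding:
$$h_j=\mathrm{TE}(u_j)+\mathrm{PE}(j)+\mathrm{TS}(t).$$
Each layer applies the attention update
$$h_p\leftarrow h_p+W_O\sum_j a_{pj}W_Vh_j,\qquad a_{pj}\propto\exp\langle W_Qh_p,W_Kh_j\rangle,$$
followed by a residual ReLU network. A final linear map produces logits, and each workspace token is replaced by the token of largest logit. We use only the output at the last position, which sees the whole sequence under causal, block-causal and full attention alike.

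With precision $s$ and no exponent bits, the representable numbers are the multiples of $2^{-s}$ of absolute value below $2^s$. The result of every operation is rounded to the nearest one.

The class $\mathsf T_{\mathrm{UDM}}[T,d,s,e,W]$ consists of the Boolean functions computed by such models of constant depth. Up to constant factors, the parameters bound the number of steps, the hidden dimension, the precision, the number of exponent bits and the workspace length. Weights and embeddings may depend on $n$, but not on $x$.

### 2.2 Circuit Complexity

A function family is in $\mathsf{NC}^1$ if it has polynomial-size circuits of depth $O(\log n)$ built from NOT gates and binary AND and OR gates. Each such gate is a NAND formula of depth at most two. Unfolding the circuit therefore gives a NAND formula of depth $O(\log n)$ whose leaves are variables. Over $\mathbb F_2$ we have $\mathrm{NAND}(G,H)=1+GH$.

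## 3 One Rewritable Token Suffices

**Theorem 3.1.**
$$\mathsf{NC}^1\subseteq \mathsf T_{\mathrm{UDM}}[\operatorname{poly}(n),O(1),\log n,0,1].$$
*The model has one layer, one head, zero feed-forward weights, hidden dimension $262$ and a vocabulary of $128$ tokens. Its single workspace token may be arbitrary at the start, and equals the output bit at the end.*

This implies (1). The arbitrary start suits uniform diffusion, where generation begins from a random token. The complete proof is in Appendix A.

## 4 Proposed Method: Edge Decoding

### 4.1 Decoding Rule

Consider a machine with finitely many states that reads one input bit per step. Its next state depends jointly on the instruction, the current state and the bit. When the token stores the state, as in [13], the network has to compute this joint function.

Let a token instead be an edge (old state, bit, new state). The correct next edge is singled out by three separate tests, each available from a different part of the model:

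1. It belongs to the current instruction (timestep embedding).
2. It starts where the stored edge ends (token embedding).
3. It carries the bit being read (attention).

The residual stream adds the three results, and argmax selects the edge that passes all three tests.

### 4.2 Comparison with Existing Proofs

The proof in [13] is the only earlier proof of (1) that we know.

| | Zhou et al. [13] | This paper |
|---|---|---|
| Results used without proof | Barrington's theorem [2], addressing lemma of [6] | none |
| Feed-forward units | $2\cdot120^3$ | none |
| Blocks in the hidden vector | 10 | 4 |
| Hidden dimension | $O(\log n)$ | 262 |
| Vocabulary size | 122 | 128 |
| Initial workspace | prescribed | arbitrary |
| Answer | separate equality test | same decoding rule |

Both constructions take polynomially many steps. We do not optimize the exponent.

We keep the plan of [13], adapted there from [6], of supplying one instruction per step through an embedding. Step 1 of our proof is the three-register argument of Ben-Or and Cleve [3], a known short route to bounded-width programs [8]. The quadratic attention score in Step 3 is due to Barceló et al. [1] (see [11, §5.3.4]), and making attention exact by underflow follows [6].

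The contribution is Step 2, which removes the transition network and the final test. It too has precedents. The alphabet of edges appears in Medvedev's characterization of regular languages (see [4]). Minsky's neural simulation of automata thresholds a sum of indicators (see [10]). Malach [7] uses argmax decoding as a threshold gate. Sun [9] encodes machine moves as tokens, but selects them with a ReLU network.

## 5 Conclusion

The $\mathsf{NC}^1$ expressivity of UDMs follows from one identity over $\mathbb F_2$ and one additive scoring rule. The network only has to fetch a bit and add three vectors, because greedy rewriting carries out the transition.

## Appendix A. Proof of Theorem 3.1

Fix $f\in\mathsf{NC}^1$ and an input length $n$. Write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Step 1: three registers.** A *state* is a vector $r=(r_1,r_2,r_3)\in\mathbb F_2^3$. An *instruction* is an update
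$$r_a\mathrel{+}=x_ir_b\qquad\text{or}\qquad r_a\mathrel{+}=r_b,\qquad a\ne b.$$
We claim that, for every NAND formula $F$ of depth at most $D$ and all $a\neq b$, some sequence of at most $5^D$ instructions has net effect $r_a\mathrel{+}=F(x)\,r_b$ for all $x$ and $r$.

A variable takes one instruction. For $F=1+GH$, let $k$ be the third index and use induction to perform
$$r_a\mathrel{+}=Gr_k,\quad r_k\mathrel{+}=Hr_b,\quad r_a\mathrel{+}=Gr_k,\quad r_k\mathrel{+}=Hr_b,\quad r_a\mathrel{+}=r_b.$$
This leaves $r_b$ unchanged, restores $r_k$, and adds
$$Gr_k+G(r_k+Hr_b)+r_b=(1+GH)\,r_b$$
to $r_a$. The length is at most $4\cdot5^{D-1}+1\le5^D$, which proves the claim.

Put $z_c=(c,1,0)$ for $c\in\{0,1\}$. Apply the claim to a formula for $f$ of depth $O(\log n)$, with $(a,b)=(1,2)$. We obtain $L=\operatorname{poly}(n)$ instructions that take $z_0$ to $z_{f(x)}$. Write the $t$-th one as $r\mapsto\delta_t(r,x_{i_t})$, with $i_t=1$ if it reads no variable.

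**Step 2: edges as tokens.** Take the $128$-element vocabulary
$$\mathcal V=\mathbb F_2^3\times\{0,1\}\times\mathbb F_2^3,\qquad v=(\operatorname{src}v,\operatorname{bit}v,\operatorname{tgt}v),$$
and identify each symbol $c\in\{0,1\}$ with the token $(z_c,c,z_c)$. Set $i_0=i_{L+1}=1$, and define the token sets
$$E_0=\{0\},\qquad E_t=\{(r,c,\delta_t(r,c)):r\in\mathbb F_2^3,\ c\in\{0,1\}\}\quad(1\le t\le L),\qquad E_{L+1}=\{0,1\}.$$
We run the decoding steps $t=0,\dots,L+1$. Step 3 below constructs a model which, at step $t$ and with workspace token $w$, gives each token $v$ the logit
$$4\,[v\in E_t]+2\,[\operatorname{src}v=\operatorname{tgt}w]+[\operatorname{bit}v=x_{i_t}]. \tag{2}$$
Greedy decoding with these logits computes $f$:

- At $t=0$, the token $0$ scores at least $4$ and every other token at most $3$. So, whatever the initial token was, the new one has target $z_0$.
- At $1\le t\le L$, let $r=\operatorname{tgt}w$. Exactly one token attains the maximum score $7$, namely $(r,x_{i_t},\delta_t(r,x_{i_t}))$. The target therefore follows the program, and equals $z_{f(x)}$ after step $L$.
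- At $t=L+1$, the token $f(x)$ scores at least $6$ and every other token at most $5$. The model writes $f(x)$.

**Step 3: one head produces (2).** Let $s$ be the least positive integer with $2^s>8s(n+1)^2$, so that $s=O(\log n)$. Split the hidden vector into four blocks, of total dimension $3+3+128+128=262$, and define the embeddings as follows.

| | query, in $\mathbb R^3$ | key, in $\mathbb R^3$ | value, in $\mathbb R^{\mathcal V}$ | logit, in $\mathbb R^{\mathcal V}$ |
|---|---|---|---|---|
| $\mathrm{TE}(u)$ | $0$ | $0$ | $([\operatorname{bit}v=\operatorname{bit}u])_v$ | $(2[\operatorname{src}v=\operatorname{tgt}u])_v$ |
| $\mathrm{PE}(j)$ | $0$ | $(1,j,j^2)$ | $0$ | $0$ |
| $\mathrm{TS}(t)$ | $-2s\,(i_t^2,-2i_t,1)$ | $0$ | $0$ | $(4[v\in E_t])_v$ |

None of these tables depends on $x$. Let $W_Q$ and $W_K$ extract the query and key blocks. Let $W_V$ move the value block to the logit block and put zeros elsewhere, and let $W_O=I$. Set all feed-forward weights and biases to zero, and let the output map extract the logit block.

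The attention score from the workspace to position $j\le n+1$ is
$$-2s\,(i_t-j)^2.$$
It is computed exactly, because all entries, products and partial sums are integers of absolute value at most $2s(i_t+j)^2\le 8s(n+1)^2<2^s$. Its exponential is $1$ for $j=i_t$. For $j\ne i_t$ it is at most $e^{-2s}<2^{-s-1}$, which rounds to $0$.

Attention thus puts weight exactly $1$ on position $i_t$, and adds $([\operatorname{bit}v=x_{i_t}])_v$ to the logit block of the workspace. That block already holds the other two terms of (2), from $\mathrm{TS}(t)$ and $\mathrm{TE}(w)$. The sums are integers between $0$ and $7$, so they are also exact. This gives (2).

The model therefore computes $f$ in $L+2=\operatorname{poly}(n)$ steps, with hidden dimension $262$, precision $O(\log n)$, no exponent bits and one workspace token. $\blacksquare$
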